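# The Shannon Capacity of Count-Constrained ICI Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $q$-ary channels in which a low cell between two high cells is corrupted at random, and whose inputs must have a prescribed composition. Under a nonsingularity assumption on the noise, we give a formula for the capacity in terms of a cubic, with a necessary and sufficient condition for its validity. For the binary channel, the condition holds at every error probability in $(0,1)$ whenever at least half of the cells are high. For two multidimensional versions of the channel, we give explicit conditions under which the capacity reduces exactly to a weighted count of arrays.

## I. Introduction

Fix an alphabet $\Sigma$ of $q\ge2$ cell levels, split into a nonempty set $L$ of low symbols, a nonempty set $H$ of high symbols, and a set $I$ of intermediate ones. Write $J=L\cup I$. In flash memory, inter-cell interference (ICI) threatens a low cell that lies between two high cells. An ICI-free constrained system forbids this pattern. We consider the channel that results when the pattern is allowed and causes errors at random.

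An *array* is an element $x\in\Sigma^\Lambda$, where $\Lambda=\{1,\dots,n\}^d$ has $N=n^d$ cells. Let $B(x)$ be the set of its high cells. For $B\subseteq\Lambda$, let $V(B)$ be the set of cells of $\Lambda\setminus B$ that are *exposed* to $B$, according to one of two rules.

- *All-neighbor rule:* all $2d$ lattice neighbors of the cell are in $B$.
- *Axial rule:* both of its neighbors along some axis are in $B$.

For $d=1$ the two rules coincide. Both are monotone:
$$B\subseteq B'\ \Longrightarrow\ V(B)\setminus B'\subseteq V(B'). \tag{1}$$

An *ICI channel* is specified by a rule and by transition probabilities $K(t|s)$, for $s\in J$ and $t\in\Sigma$. As long as the current array has an exposed cell that has not yet been hit, one such cell is *hit*: its symbol $s$ is replaced by an independent sample from $K(\cdot|s)$. The final array is the output. Taking $K(s|s)=1$ for $s\in I$ leaves only the low cells at risk.

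Under the all-neighbor rule, and hence whenever $d=1$, a cell that turns high has only high neighbors and exposes nothing new. The channel then just passes each cell of $V(B(x))$ through $K$. Under the axial rule with $d\ge2$, errors can cascade.

**We assume throughout that the matrix $K_J=(K(t|s))_{s,t\in J}$ is nonsingular.** This holds, for example, if interference only raises levels and $K(s|s)>0$ for all $s\in J$. The *binary ICI channel* has $L=\{0\}$, $H=\{1\}$, $I=\emptyset$ and $K(1|0)=\alpha\in(0,1)$.

A count constraint is a probability vector $p=(p_s)_{s\in\Sigma}$ with positive entries. Let $A_n(p,\varepsilon)$ be the largest size of a code in $\Sigma^\Lambda$ that has error probability at most $\varepsilon$ and whose codewords all contain each symbol $s$ with frequency within $\varepsilon$ of $p_s$. With logarithms to base 2, the *count-constrained capacity* is
$$C(p)=\lim_{\varepsilon\to0^+}\limsup_{n\to\infty}\frac1N\log A_n(p,\varepsilon).$$

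The corresponding quantity for one-dimensional ICI-free systems was studied in [2], [3] and computed explicitly by Kashyap, Roth and Siegel [1]. For balanced binary words it is $\frac12\log3\approx0.7925$. It is only a lower bound on $C(p)$, and it does not depend on how harmful the pattern is. Weak constraints, which limit the frequency of the pattern, were studied in [4], [5]. For a different model of flash memory, Li, Kavčić and Han [6] proved a coding theorem and the convergence of Markov approximations. We know of no earlier determination of $C(p)$.

In this work, we find a formula for $C(p)$ when $d=1$ and determine exactly when it is valid (Theorem 6). For the binary channel it is valid for all $\alpha\in(0,1)$ as soon as $p_1\ge\frac12$ (Theorem 7), and the value $\frac12\log 3$ reappears in the limit $\alpha\to1$. In any dimension, we reduce the capacity to a noiseless counting problem under conditions that are sharp for the all-neighbor rule (Theorem 5) and sufficient for the axial rule (Theorem 8).

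Our approach is to guess the optimal output law and then show that some input law produces it. This strategy goes back to Muroga [7], and Permuter, Asnani and Weissman [8] used it for POST channels. Thangaraj [9] used Markov output laws to obtain upper bounds for runlength-constrained channels. Related exact results concern such channels with feedback [10], and sticky channels [11]. The thresholds that appear here are those of Shearer [12]; see also [13].

## II. Weighted Capacity and Optimization

Let $W$ be a finite channel whose inputs carry positive weights $z(x)$. Its *weighted capacity* $M$ is defined by
$$\log M=\max\bigl\{\mathrm I(X;Y)+\mathbb E\log z(X)\bigr\},$$
where the maximum is over input laws. For $z\in(0,\infty)^\Sigma$, let $M_n(z)$ be the weighted capacity of the ICI channel with $z(x)=\prod_v z_{x_v}$. The following statement is proved by standard arguments in Appendix A.

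**Proposition 1.** *The limit $\Phi(z)=\lim_n N^{-1}\log M_n(z)$ exists and is convex in $\log z$. Moreover,*
$$C(p)=\min_z\{\Phi(z)-p\cdot\log z\}. \tag{2}$$

To compute weighted capacities we use the classical dual bound [16] in the following form. We write $|Q|=\sum_yQ(y)$.

**Lemma 2.** *Let $Q$ be a positive function on the outputs of $W$ such that*
$$D(x):=\sum_yW(y|x)\log\frac{W(y|x)z(x)}{Q(y)}\le0\quad\text{for all }x.$$
*Then $M\le|Q|$. Equality holds if and only if some $P\ge0$ satisfies $PW=Q$ and $\sum_xP(x)D(x)=0$.*

*Proof.* The quantity $\mathrm I(X;Y)+\mathbb E\log z(X)$ equals $\log|Q|+\mathbb E D(X)$ minus the relative entropy of the law of $Y$ with respect to $Q/|Q|$. ∎

Our function $Q$ comes from an optimization problem for a single cell. Given $z$, fix $w_t=z_t$ for $t\in H$. Let $\omega(z)$ be the minimum of $\sum_{t\in J}w_t$ over positive vectors $(w_t)_{t\in J}$ satisfying
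$$\delta_s:=\sum_{t\in\Sigma}K(t|s)\log\frac{K(t|s)z_s}{w_t}\le0\qquad(s\in J). \tag{3}$$

In the variables $\log w_t$, the objective is strictly convex and the constraints read $K_J\log w\ge c$, with $c$ affine in $\log z$. Since $K_J$ has no zero row, the problem is feasible. Since it has no zero column, the feasible sublevel sets are compact. Hence there is a unique minimizer, which we denote by $w$ from now on. The Kuhn–Tucker conditions give numbers $r_s\ge0$ with
$$w_t=\sum_{s\in J}r_sK(t|s)\quad(t\in J),\qquad r_s\delta_s=0\quad(s\in J). \tag{4}$$
These numbers are unique because $K_J$ is nonsingular. The optimal value is a convex function of $c$ whose subgradients are the multiplier vectors [17, Sec. 29]. Therefore $\omega$ is differentiable in $z$, and $r$ and $w$ are continuous. Define
$$g_t=\sum_{s\in J}r_sK(t|s)\quad(t\in H),\qquad f(z)=\max_{t\in H}\frac{g_t}{z_t}.$$

Now give each array the weight
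$$Q(y)=\prod_{v\in V(B(y))}w_{y_v}\prod_{v\notin V(B(y))}z_{y_v},$$
and set
$$\Psi(z)=\lim_{n\to\infty}\frac1N\log|Q|,\qquad C^+(p)=\min_z\{\Psi(z)-p\cdot\log z\}. \tag{5}$$
The weights are positive and of finite range, so the limit exists by the usual subadditivity argument and is continuous in $z$. Thus $\Psi$ is the growth rate of a weak version of the ICI-free constraint, in which exposed cells are reweighted rather than forbidden.

**Lemma 3.** *For either rule, this $Q$ satisfies $D(x)\le0$ for all $x$. Hence $\Phi\le\Psi$ and $C(p)\le C^+(p)$.*

*Proof.* Sample in advance an independent $\eta_v\sim K(\cdot|x_v)$ for each $v\notin B(x)$, to be used if $v$ is hit. By (1) and induction on the hits, the set $T$ of hit cells is the smallest subset of $\Lambda\setminus B(x)$ satisfying
$$V\bigl(B(x)\cup\{v\in T:\eta_v\in H\}\bigr)\subseteq T .$$
In particular, the order of the hits is immaterial.

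If the output is $y$, then $T=(B(y)\setminus B(x))\cup V(B(y))$, again by (1). So $x$ and $y$ determine $T$. The run inspects $\eta$ only on $T$, and therefore, whenever $W(y|x)>0$,
$$W(y|x)=\prod_{v\in T}K(y_v|x_v),\qquad Q(y)=\prod_{v\in T}w_{y_v}\prod_{v\notin T}z_{x_v}.$$
The event $v\in T$ is independent of $\eta_v$. It follows that
$$D(x)=\sum_{v\notin B(x)}\Pr\{v\in T\}\,\delta_{x_v}\le0. \tag{6}$$
The remaining claims follow from Lemma 2 and Proposition 1. ∎

Since $\Psi\ge\Phi$ and $\Psi(cz)=\Psi(z)+\log c$, the compactness argument of Appendix A shows that the minimum in (5) is attained.

The next lemma produces an explicit preimage of $Q$, even when errors cascade. The cancellation in its proof is akin to the inversion formula of Cartier and Foata [15]. Let $\nu$ be the signed measure on $\Sigma$ with $\nu_s=r_s$ on $J$ and $\nu_t=-g_t$ on $H$. For $B\subseteq\Lambda$, let $P_B$ be the signed product measure whose factor at a cell $v$ is

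- the restriction of $z$ to $H$, if $v\in B$;
- $\nu$, if $v\in V(B)$;
- the restriction of $z$ to $J$, otherwise.

**Lemma 4.** *For either rule, $P=\sum_BP_B$ satisfies $PW=Q$ and $\sum_xP(x)D(x)=0$. Consequently, if $P\ge0$ then $M_n(z)=|Q|$.*

*Proof.* Fix $B$. For $x$ in the support of $P_B$, every non-high cell of $V(B)$ is exposed, by (1). We may therefore run the channel in two stages, the first of which hits exactly these cells. The second stage never hits a cell of $V(B)$, and its law depends only on the array left by the first.

After the first stage, the factor $\nu$ has become a measure with mass $w_t$ at $t\in J$, by (4), and mass $-g_t+g_t=0$ at $t\in H$. So the first stage maps $P_B$ to the restriction of $Q$ to $\{y:B(y)=B\}$. On these arrays the second stage does nothing. Summing over $B$ gives $PW=Q$.

By (6), $\sum_xP_B(x)D(x)$ is the signed expectation of the sum of $\delta_s$ over all hits, where $s$ is the symbol hit. Each cell of the first stage contributes a multiple of $\sum_sr_s\delta_s=0$. The second stage contributes nothing, by the previous paragraph. Now apply Lemma 2. ∎

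## III. Computation of $C(p)$

The easiest case is that in which a hit never produces a high symbol. Then $g=0$ and $P\ge0$, so $C(p)=C^+(p)$ for all $p$, all $d$ and both rules. In general, a high output symbol may be an error, and the sign of $P$ has to be examined.

### A. The All-Neighbor Rule

For a finite set $S\subset\mathbb Z^d$ and numbers $a=(a_v)_{v\in S}$, let
$$Z_S(a)=\sum_A\prod_{v\in A}(-a_v),$$
where $A$ ranges over the independent subsets of $S$, that is, those containing no two neighbors. A scalar argument stands for a constant vector. Let $f_d$ be the largest $a\ge0$ such that $Z_S(a)\ge0$ for all finite $S$.

Shearer [12] proved that this polynomial is positive on any graph of maximum degree at most $k\ge2$ when $0\le a<(k-1)^{k-1}/k^k$. Thus
$$f_d\ge(2d-1)^{2d-1}/(2d)^{2d}. \tag{7}$$
On a path of $k$ cells we have $Z_k=Z_{k-1}-aZ_{k-2}$. For $a>\frac14$, this gives
$$Z_k(a)=a^{(k+1)/2}\,\frac{\sin(k+2)\theta}{\sin\theta},\qquad\theta=\arctan\sqrt{4a-1}, \tag{8}$$
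which is negative for some $k$. Hence $f_1=\frac14$.

**Theorem 5.** *For the all-neighbor rule in any dimension $d\ge1$,*
$$\Phi(z)=\Psi(z)\quad\text{if and only if}\quad f(z)\le f_d .$$
*If $z$ attains the minimum in (5), then $C(p)=C^+(p)$ when $f(z)<f_d$, and $C(p)<C^+(p)$ when $f(z)>f_d$.*

*Proof.* Let $\bar A$ denote $A$ together with its neighbors. Writing $-a_v=(b-a_v)-b$ for a scalar $b$ and expanding, we get
$$Z_S(a)=\sum_{A\subseteq S\ \text{independent}}\ \prod_{v\in A}(b-a_v)\;Z_{S\setminus\bar A}(b). \tag{9}$$
With $b=f_d$, this shows that $Z_S(a)\ge0$ whenever all $a_v\le f_d$.

Call a cell of a set *interior* if all its $2d$ neighbors belong to the set, and let $S(x)$ be the set of interior cells of $B(x)$. Only the sets $B=B(x)\setminus A$ with $A\subseteq B(x)$ and $A\subseteq V(B)$ contribute to $P(x)$. These conditions say that $A$ is an independent subset of $S(x)$, and then $V(B)=V(B(x))\cup A$. Therefore
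$$P(x)=Z_{S(x)}\bigl((g_{x_v}/z_{x_v})_v\bigr)\prod_{v\in V(B(x))}r_{x_v}\prod_{v\notin V(B(x))}z_{x_v}. \tag{10}$$
If $f(z)\le f_d$, then $P\ge0$, and Lemma 4 gives $\Phi(z)=\Psi(z)$.

Suppose now that $f=f(z)>f_d$. Call the connected components of $B(x)\cup V(B(x))$ the *clusters* of $x$. The input and the output have the same clusters and agree outside them. Given the clusters, the non-high cells within each one form an arbitrary independent set of its interior cells. So the channel is a sum, with disjoint inputs and outputs, of products of cluster channels. By the chain rule, weighted capacities add in sums and multiply in products. Hence
$$M_n(z)=\sum_yQ(y)\prod_{\Gamma\text{ cluster of }y}\mu(\Gamma), \tag{11}$$
where $\mu(\Gamma)$ is the weighted capacity of the channel on $\Gamma$ divided by the total $Q$-weight of its outputs. By (6) and Lemma 2, $\mu(\Gamma)\le1$.

Choose $S$ with $Z_S(f)<0$, and a cube $\Gamma$ whose interior $S_0$ contains $S$. Apply (9) to $S_0$ with $b=f$, taking $a_v=f$ on $S$ and $a_v=0$ elsewhere. The left-hand side is $Z_S(f)$, so $Z_{S_0\setminus\bar A}(f)<0$ for some independent $A\subseteq S_0$. Fill $A$ with a symbol $s$ for which $r_s>0$, and fill $\Gamma\setminus A$ with a high symbol attaining $f$. By (10), $P$ is negative at this input of the channel on $\Gamma$.

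The matrix of this channel is block triangular with respect to the set of high cells, and its diagonal blocks are tensor products of copies of $K_J$ and identity matrices. It is therefore nonsingular, and $P$ is the only preimage of $Q$. Lemma 2 now gives $\mu(\Gamma)<1$.

Place in $\Lambda$ a number $k=\Omega(N)$ of disjoint boxes, each consisting of a translate of $\Gamma$ with a margin of two cells. Consider the event that in a given box the translate is entirely high and the margin entirely non-high. Under $Q/|Q|$, given all cells outside the box, its probability is at least a constant $c>0$. When it occurs, the translate is a cluster. So (11) yields
$$M_n(z)\le|Q|\,\bigl(1-c(1-\mu(\Gamma))\bigr)^k,$$
and $\Phi(z)<\Psi(z)$.

Finally, let $z$ attain the minimum in (5). If $f(z)>f_d$, then $C(p)\le\Phi(z)-p\cdot\log z<C^+(p)$. If $f(z)<f_d$, then $\Phi=\Psi$ near $z$. Thus $z$ is a local minimizer in (2), and by convexity a global one. ∎

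### B. The Case $d=1$

Put $z_H=\sum_{s\in H}z_s$ and $z_J=\sum_{s\in J}z_s$. We compute $|Q|$ with three states, according to whether a word ends in a high symbol, ends in a high symbol followed by a non-high one, or does neither. The transfer matrix is
$$\begin{pmatrix}z_H&z_J&0\\ z_H\,\omega/z_J&0&z_J\\ z_H&0&z_J\end{pmatrix}.$$
Thus $\Psi(z)=\log\lambda(z)$, where $\lambda(z)$ is the largest real root of
$$\lambda^2(\lambda-z_H-z_J)+z_H\bigl(z_J-\omega(z)\bigr)(\lambda-z_J). \tag{12}$$
Replacing $\omega(z)$ by $\sum_{s\in I}z_s$ gives the cubic that governs the ICI-free system in [1].

**Theorem 6.** *For $d=1$ and any $q$,*
$$C(p)\le\min_z\{\log\lambda(z)-p\cdot\log z\}.$$
*If $z$ attains the minimum, then equality holds if and only if $f(z)\le\frac14$.*

*Proof.* In view of Theorem 5, only the case $f(z)=\frac14$ remains. The Perron eigenvalue is simple and $\omega$ is differentiable, so $\Psi$ is differentiable. Its gradient with respect to $\log z$ at the minimizer is $p$. The convex function $\Phi$ lies below $\Psi$ and touches it at $z$. Hence every subgradient of $\Phi$ at $z$ equals $p$, and $z$ attains the minimum in (2). ∎

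For the binary channel we normalize $(z_0,z_1)=(1,z)$ and write $p=(1-\rho,\rho)$. Solving (3) and (4) gives
$$r_0=(\alpha/z)^{\alpha/(1-\alpha)},\qquad\omega=(1-\alpha)r_0,\qquad f=(\alpha/z)^{1/(1-\alpha)}. \tag{13}$$
The condition $f\le\frac14$ becomes $z\ge\alpha4^{1-\alpha}$. Appendix B translates it into a condition on $\rho$, with the following outcome.

**Theorem 7.** *Consider the binary ICI channel with $d=1$ and any $\alpha\in(0,1)$. For $z>0$, let $\omega$ be as in (13), let $\lambda$ be the largest real root of*
$$\lambda^2(\lambda-z-1)+z(1-\omega)(\lambda-1),$$
*and let*
$$\sigma(z)=\Bigl(1-\frac{\alpha z\omega}{(1-\alpha)\lambda^2}\Bigr)\Big/\Bigl(2+\frac{z(2-\lambda)}{(\lambda-1)^2}\Bigr).$$
*For each $\rho\in(0,1)$, the equation $\sigma(z)=\rho$ has a solution. At any such solution,*
$$C(p)=\log\lambda-\rho\log z$$
*if and only if $\rho\ge\rho_0(\alpha):=\sigma(\alpha4^{1-\alpha})$. Moreover, $\rho_0(\alpha)<\frac12$ for all $\alpha$.*

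In particular, the balanced capacity is determined at every noise level. It is approximately $0.942$ for $\alpha=0.1$, and for $\alpha=\frac12$ it equals
$$\frac12\log\min_{\lambda>1}\frac{\lambda^2(\lambda^2-\lambda+1)}{(\lambda-1)(\lambda^2-\frac14)}\approx0.8368 .$$
The ICI-free rate of [1] is the same minimum over $z$ with $\omega=0$. Since $\lambda$ increases strictly with $\omega$, the balanced capacity always exceeds $\frac12\log3$. It tends to this value as $\alpha\to1$, because at $z=\frac43$ we then have $\omega\to0$ and $\lambda\to2$.

The count constraint matters here. The capacity without it is $\Phi(1,1)$, and this equals $\log\lambda$ only for $\alpha\le\frac12$.

### C. The Axial Rule for $d\ge2$

Under the axial rule, the output at a cell can depend on arbitrarily distant inputs, and the cluster decomposition above is not available. Lemma 4 still applies, and we prove positivity by an induction in the style of Shearer [12] and Dobrushin [14].

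**Theorem 8.** *Consider the axial rule with $d\ge2$. Suppose that $r_s>0$ for all $s\in J$, and let $\kappa=\max\{1,\max_{s\in J}z_s/r_s\}$. If*
$$f(z)\,\kappa^{2d-2}\le\frac1{8d(d+1)}, \tag{14}$$
*then $M_n(z)=|Q|$ for every $n$, and $\Phi(z)=\Psi(z)$. If, in addition, (14) is strict and $z$ attains the minimum in (5), then $C(p)=C^+(p)$.*

*Proof.* Let $\tau=f(z)\kappa^{2d-2}$. Let $U_v$ be the set of cells at lattice distance 1 or 2 from $v$; it has at most $\Delta=2d(d+1)$ elements. Put $\beta=1/(2\Delta)$, so that (14) reads $2\tau\le\beta$.

Fix $x$ and write $B=B(x)$. For $A\subseteq B$, let $G(A)=|P_{B\setminus A}(x)|$. Then
$$P(x)=\sum_{A\subseteq B}(-1)^{|A|}G(A).$$
We have $G(A)=0$ unless $A\subseteq V(B\setminus A)$, and by (1) this condition passes to subsets of $A$. For $v\in B\setminus A$, it follows that
$$G(A\cup\{v\})=\tau_v(A)\,G(A),$$
where $\tau_v(A)$ is the product of the following factors:

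- the indicator that $v$ and all its neighbors in $A$ are exposed to $B\setminus(A\cup\{v\})$;
- $g_{x_v}/z_{x_v}$;
- $z_{x_u}/r_{x_u}$, for each neighbor $u\notin B$ of $v$ that is exposed to $B\setminus A$ but not to $B\setminus(A\cup\{v\})$.

This product depends on $A$ only through $A\cap U_v$. If the indicator is 1, then two neighbors of $v$ lie in $B$, so there are at most $2d-2$ factors of the third kind. Hence $0\le\tau_v(A)\le\tau$.

For disjoint $A,S\subseteq B$, define $R(A;S)=\sum_{A'\subseteq S}(-1)^{|A'|}G(A\cup A')$. We show by induction on $|S|$ that, for all $A$ and all $v\in B\setminus(A\cup S)$,
$$R(A;S)\ge0,\qquad R(A\cup\{v\};S)\le\beta R(A;S). \tag{15}$$
The case $S=\emptyset$ is immediate. For $u\in S$, the induction hypothesis gives
$$R(A;S)=R(A;S\setminus\{u\})-R(A\cup\{u\};S\setminus\{u\})\ge(1-\beta)R(A;S\setminus\{u\}), \tag{16}$$
which proves the first inequality.

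For the second, let $S_1=S\cap U_v$, $S_2=S\setminus S_1$ and $m=|S_1|$. Then
$$R(A\cup\{v\};S)=\sum_{A'\subseteq S_1}(-1)^{|A'|}\tau_v(A\cup A')R(A\cup A';S_2).$$
If $m=0$, this is at most $\tau R(A;S)$. Otherwise, the induction hypothesis and repeated use of (16) give
$$0\le R(A\cup A';S_2)\le\beta^{|A'|}R(A;S_2)\le\beta^{|A'|}(1-\beta)^{-m}R(A;S).$$
Discarding the terms with $|A'|$ odd, we obtain
$$R(A\cup\{v\};S)\le\frac\tau2\Bigl(1+\Bigl(\frac{1+\beta}{1-\beta}\Bigr)^{m}\Bigr)R(A;S).$$
Since $m\le\Delta$ and $\Delta\ge12$, the $m$th power is at most $e^{2\Delta/(2\Delta-1)}<3$. The right-hand side is thus at most $2\tau R(A;S)$, which proves (15).

We conclude that $P(x)=R(\emptyset;B)\ge0$, and Lemma 4 applies. The last assertion follows as in Theorem 5. ∎

For binary arrays, Theorems 5 and 8 give conditions that involve only $\alpha$ and $\rho$. The proof is in Appendix C.

**Corollary 9.** *For the binary ICI channel with $d\ge2$, we have $C(p)=C^+(p)$ in each of the following cases.*

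1. *The rule is all-neighbor, $\alpha\in(0,1)$ is arbitrary, and $\rho$ exceeds a constant less than 1 that depends only on $d$.*
2. *The rule is axial, $\alpha<1/(2d-2)$, and $\rho$ exceeds a constant less than 1 that depends only on $d$ and $\alpha$.*
3. *$d=2$ and $\rho\ge\frac12$, with $\alpha\le0.08$ for the all-neighbor rule or $\alpha\le0.01$ for the axial rule.*

## IV. Discussion

The computation of $C(p)$ had four steps.

1. The count constraint was replaced by weights $z$.
2. The noise was replaced by weights $w$ on exposed cells, found from the single-cell problem (3).
3. The resulting output law was written as the image of an explicit signed input.
4. That input was shown to be nonnegative.

Steps 2 and 3 use only the monotonicity (1), so they apply to any monotone exposure rule on any finite set of cells. All restrictions on $p$ come from Step 4.

Two limitations remain. First, for $d\ge2$ we reduce the capacity to the growth rate $\Psi$, but we do not evaluate $\Psi$ in closed form. Second, for $d=1$ and $f>\frac14$ we prove that the formula fails, and we have no closed form to replace it.

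Near the threshold, the failure is very slight. By (8)–(10), $\mu(\Gamma)=1$ for every cluster of length at most $m=\lfloor\pi/\sqrt{4f-1}\rfloor$. The number $\zeta=1/\lambda$ solves
$$\frac{z_H\zeta}{1-z_H\zeta-z_H\omega\zeta^2}\cdot\frac{z_J^2\zeta^2}{1-z_J\zeta}=1,$$
where the first factor enumerates clusters and the second the gaps between them. This root lies strictly inside the disc of convergence of both series, so discarding the clusters longer than $m$ moves it by an amount exponentially small in $m$. By (11), as $f\to\frac14^+$ with $K$ fixed and $z$ in a compact set,
$$0<\log\lambda(z)-\Phi(z)\le2^{-\Omega(1/\sqrt{4f-1})}.$$

## Appendix A: Proof of Proposition 1

Let $\xi=\log z$ and $\phi_n(\xi)=N^{-1}\log M_n(z)$. As a maximum of affine functions whose gradients are probability vectors, $\phi_n$ is convex and 1-Lipschitz in the supremum norm.

In a large array, separate cubes of side $n$ by slabs of thickness 2, and fill the slabs and any leftover cells with a fixed low symbol. These cells are never exposed, under either rule. The cubes therefore act as independent copies of the channel of side $n$. It follows that
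$$\liminf_m\phi_m(\xi)\ge\phi_n(\xi)-O(1/n).$$
Hence $\phi_n$ converges, uniformly on compact sets, to a convex function.

For a code counted by $A_n(p,\varepsilon)$, Fano's inequality gives
$$(1-\varepsilon)\log A_n(p,\varepsilon)-1\le N\bigl(\phi_n(\xi)-p\cdot\xi+\varepsilon\|\xi\|_1\bigr).$$
So $C(p)\le\Phi(z)-p\cdot\xi$ for every $z$.

Conversely, let $c_n(p)$ be the maximum of $N^{-1}\mathrm I(X;Y)$ over input laws with expected composition $p$. This function is concave and $p$ is interior to the simplex, so
$$c_n(p)=\min_\xi\{\phi_n(\xi)-p\cdot\xi\}.$$
Adding a constant to all entries of $\xi$ does not change the objective, so we may assume $\max_s\xi_s=0$. Constant inputs show that $\phi_n(\xi)\ge0$. The objective is therefore at least $\|\xi\|_\infty\min_sp_s$, while at $\xi=0$ it is at most $\log q$. Thus the minimizers lie in a fixed compact set, and $c_n(p)$ converges to the right-hand side of (2).

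Finally, apply the coding theorem for constant-composition codes [16] to the memoryless channel whose letters are the cubes above. It gives codes of rate $c_n(p)-O(1/n)$, with vanishing error probability and with all compositions within $O(1/n)$ of $p$. Letting $n\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem 7

By (13), $|Q|$ is a positive combination of real powers of $z$. Hence $\log\lambda$ is convex in $\log z$.

Let $F$ be the cubic in the theorem. For $\lambda>\max\{1,z\}$,
$$\frac{F}{\lambda(\lambda-1)(\lambda-z)}=1-\frac z{\lambda-z}\Bigl(\frac\omega\lambda+\frac1{\lambda(\lambda-1)}\Bigr),$$
and the right-hand side increases from $-\infty$ to 1. So the largest root is the only root in this range, and $F$ changes sign there from negative to positive.

Using $F=0$ and $z\,d\omega/dz=-\alpha\omega/(1-\alpha)$, we find that at this root
$$z\frac{\partial F}{\partial z}=-(\lambda-1)\Bigl(\lambda^2-\frac{\alpha z\omega}{1-\alpha}\Bigr),\qquad
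\lambda\frac{\partial F}{\partial\lambda}=\lambda^2(\lambda-1)\Bigl(2+\frac{z(2-\lambda)}{(\lambda-1)^2}\Bigr).$$
Therefore $d\log\lambda/d\log z=\sigma(z)$. It follows that $\sigma$ is nondecreasing and that the minimizers in Theorem 6 are exactly the solutions of $\sigma(z)=\rho$. There is a minimizer with $z\ge z_*:=\alpha4^{1-\alpha}$ if and only if $\rho\ge\sigma(z_*)$. Theorem 6 now gives the stated equivalence.

To prove $\sigma(z_*)<\frac12$, it suffices to show that $\lambda<2$ at $z=z_*$. There we have
$$z_*\le\frac4{e\ln4}<1.07,\qquad\omega=(1-\alpha)4^{-\alpha},\qquad F(2)=4-z_*(3+\omega).$$
If $\alpha\le\frac12$, then $z_*\le1$ and $\omega<1$. If $\alpha>\frac12$, then $\omega<\frac14$. In both cases $F(2)>0$, and since $2>\max\{1,z_*\}$, we get $\lambda<2$. ∎

## Appendix C: Proof of Corollary 9

By (13) and Theorems 5 and 8, we have $\Phi(z)=\Psi(z)$ for all $z\ge\bar z$, where
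$$\bar z=\alpha f_d^{-(1-\alpha)}\qquad\text{or}\qquad\bar z=\alpha\bigl(8d(d+1)\bigr)^{(1-\alpha)/(1-(2d-2)\alpha)}.$$
The first value is for the all-neighbor rule, and the second is for the axial rule with $\alpha<1/(2d-2)$. If a minimizer in (2) is at least $\bar z$, then $C(p)\ge C^+(p)$, and equality follows from Lemma 3. Let $\mathsf h$ be the binary entropy function. Since $C(p)\le\mathsf h(\rho)$, it suffices to prove that
$$\Phi(z)-\rho\log z>\mathsf h(\rho)\quad\text{for all }z\le\bar z. \tag{17}$$

*Cases 1 and 2.* Put $k=2^d$. Arrays that are constant on the blocks of a tiling by cubes of side 2 have no exposed cells. Hence $\Phi(z)\ge k^{-1}\log(1+z^k)$. For $\rho\ge\frac12$, $b\ge1$ and $z\le b$, this gives
$$\Phi(z)-\rho\log z\ge k^{-1}\log\bigl(z^{-\rho k}+z^{(1-\rho)k}\bigr)\ge k^{-1}\log(1+b^{-k}).$$
For $z\le1$, the last step is the inequality of arithmetic and geometric means. Take $b=1/f_d$ in Case 1 and $b=\max\{1,\bar z\}$ in Case 2. Then $b\ge\bar z$, and (17) holds for all $\rho$ close enough to 1.

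*Case 3.* For $z<1$, use independent input cells, each high with probability $z/(1+z)<\frac12$. If every cell is in error with probability at most $\epsilon\le\frac12$, then $\Phi(z)\ge\log(1+z)-\mathsf h(\epsilon)$. For $\rho\ge\frac12$, it follows that
$$\Phi(z)-\rho\log z\ge1+\log\frac{1+z}{2\sqrt z}-\mathsf h(\epsilon).$$
The middle term decreases on $(0,1)$.

For the all-neighbor rule with $\alpha\le0.08$, (7) gives $\bar z<0.64$, and we may take $\epsilon=\alpha/32$. For $z\le\bar z$ the middle term exceeds $0.035$, while $\mathsf h(\epsilon)<0.026$.

For the axial rule with $\alpha\le0.01$, we have $\bar z<0.5$, and we may take $\epsilon=\alpha$. For $z\le\bar z$ the middle term exceeds $0.084$, while $\mathsf h(\epsilon)<0.081$.

Thus (17) holds for both rules. ∎
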